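# The Link Costs That Guarantee Stable Networks of Information Gathering Agents

Claude

*Autonomous unpublished manuscript*

**Abstract—** Alaa, Ahuja and van der Schaar introduced a game in which agents buy links and benefit from the joint entropy of the agents they reach. They stated that it always has a pure Nash equilibrium (NE). We show that this is false in general, and we determine exactly which matrices of positive link costs make it true. With $N\ge4$ agents, a pure NE exists for every information structure and benefit function of the model if and only if each agent's link cost is independent of the recipient and at most one agent pays more than the minimum. With $N\le3$, the first condition alone is necessary and sufficient. For these costs we prove more: a *strong* equilibrium exists for every common monotone benefit function, entropic or not, and can be found with $O(N^2)$ evaluations of that function. For homogeneous costs and monotone submodular benefits, which include the entropic ones, we characterize the components of equilibrium networks and show that every network is within $O(N^3)$ improving moves of an NE. In contrast, with symmetric costs in $\{1,1+\varepsilon\}$, deciding whether a pure NE exists is NP-complete for every fixed rational $\varepsilon\in(0,1)$.

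**Index Terms—** Entropy, equilibrium existence, information networks, network formation, strong equilibrium.

## I. Introduction

When self-interested devices pay for the links over which they collect data, the topology of their network is the outcome of a game. Statements about the shape or efficiency of a stable topology presuppose that one exists. In this paper, we identify the link costs under which this is guaranteed, whatever information the agents hold.

### A. Motivation

Nearby sensors take overlapping measurements, and mobile users cache overlapping content. In such systems, a newcomer can make an existing link redundant. The owner of that link then drops it, although the link may be the reason why the newcomer joined. Redundancy can thus keep a network from ever settling.

An operator who sets link prices seldom controls the correlations in the users' data. It is therefore useful to know which prices are safe for all correlations.

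### B. Related Works

Unilateral link formation with two-way information flow goes back to Bala and Goyal [2]. They studied equilibria and dynamics when benefits depend on the number of agents reached. For additive, agent-specific benefits, Haller, Kamphorst and Sarangi [3] proved existence under homogeneous costs and gave a counterexample under heterogeneous costs. Billand, Bravard and Sarangi [4] considered partner heterogeneity. They gave a counterexample, along with sufficient conditions on payoffs that cover the linear case. In the one-way flow model, Derks and Tennekes [5] showed that existence can fail for costs arbitrarily close to ones that depend only on the link's owner. These works supply sufficient conditions and examples. We seek a necessary and sufficient condition, in the spirit of the characterizations known for congestion-type games [6].

The closest work is that of Alaa, Ahuja and van der Schaar [1], whose model we adopt. Their Theorem 1 asserts that a pure NE always exists. Its proof, written for a common link cost, argues that best responses cannot be properly mixed. It omits the case of an indifferent agent, which is the case that occurs in a mixed equilibrium. Their Theorem 2 proposes a characterization of equilibrium components under homogeneous costs. We give three-agent counterexamples to both statements and replace both with exact results.

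Two of our arguments borrow ideas from other settings. Obtaining coalitional stability from a best feasible group is the top-coalition idea of [7]. Our hardness reduction is modeled on the problem of finding two disjoint connected subgraphs [8].

### C. Summary of contributions

Our main result, Theorem 1, classifies all positive cost matrices for every number of agents. A matrix either guarantees a strong equilibrium for every common monotone benefit function, or admits an entropic instance with no pure NE. The matrices of the first kind have an explicit description, and they include the homogeneous ones.

For homogeneous costs and monotone submodular benefits, Theorem 2 characterizes the partitions that arise at equilibrium, which yields exact connectivity thresholds. Under the same assumptions, Theorem 3 shows that the agents can reach an NE from any network in polynomially many improving moves. Theorem 4 shows that arbitrarily small cost heterogeneity makes the existence question NP-complete.

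Section II sets up the model, and Section III presents the classification. Sections IV and V treat homogeneous and nearly homogeneous costs. Section VI lists open directions, and Section VII concludes. Proofs are collected in the appendices.

## II. Basic Model

### A. Information model

There are $N\ge2$ agents, forming the set $\mathcal N=\{1,\dots,N\}$. The information of a set $S$ of agents has a value $v(S)$, which is the same for everyone who obtains it. We write $V=v(\mathcal N)$, $v_i=v(\{i\})$ and $S+i=S\cup\{i\}$.

We always assume that $v$ is *monotone*, i.e. $v(S)\le v(T)$ for $S\subseteq T$. It is *submodular* if
$$v(T\cup U)-v(T)\le v(S\cup U)-v(S)\qquad\text{for all }S\subseteq T\text{ and all }U.$$

**Definition 1. Entropic benefit—** As in [1], agent $i$ holds a discrete random variable $X_i$, and $v(S)=f(H(X_S))$. Here $H(X_S)$ is the joint entropy, and $f$ is increasing, concave and twice continuously differentiable on $[0,\infty)$, with $f(0)=0$. ∎

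Entropy is monotone and submodular, and composition with an increasing concave function preserves this pair of properties. General monotone benefits also allow complementarities. An example is the information $I(Y;X_S)$ about a target variable $Y$, which need not be submodular.

Our counterexamples are *source systems*. In a source system, $f(x)=x$ and each $X_i$ is a subfamily of a finite family of independent sources. Thus $v(S)$ is the total entropy of the sources held in $S$. A source can be given any nonnegative entropy.

### B. Network formation game

Each agent $i$ selects a set of other agents to link to. It *owns* these links and pays $c_{ij}>0$ for the link to $j$. Information crosses a link in both directions. A profile $\mathbf g$ therefore defines an undirected multigraph, in which two opposite links form a cycle. If $C_i(\mathbf g)$ is the component of $i$, then
$$u_i(\mathbf g)=v(C_i(\mathbf g))-\sum_{j:\ i\text{ links to }j}c_{ij}.$$

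We call $V-u_i$ the *loss* of $i$, and $V-v_i$ its *stand-alone loss*. An *owner* is an agent with at least one link of its own. We denote by $B_i$ the component of $i$ after the links that $i$ owns are removed.

Costs are *sponsor-dependent* if $c_{ij}=a_i$ for all $j\ne i$. They are *homogeneous* if they all equal one number $c$.

### C. Stability concepts

An *improving move* is a change of strategy by one agent that strictly raises its utility. An NE is a profile with no improving move, so all equilibria in this paper are pure. A *strong equilibrium* [9] is a profile from which no nonempty coalition can deviate so that all its members strictly gain.

We use two elementary facts throughout.

- **(F1)** At an NE, no agent's loss exceeds its stand-alone loss, since the agent may delete all its links.
- **(F2)** A component of $n$ agents has at least $n-1$ links. Hence, if each member owns at most one link, then at most one member owns none. If there is such a member, the component is a tree whose links all point toward it, and we call it the *root*.

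## III. Equilibrium Existence for Arbitrary Link Costs

### A. Motivating example for three agents: must a stable network exist?

Let $A$ and $A'$ be independent sources with entropies 3 and 1. Let $X_1$ be constant, $X_2=A$ and $X_3=(A,A')$. A link to agent 1 costs $1-\varepsilon$, and any other link costs $1+\varepsilon$, where $0<\varepsilon<1$. These costs are recipient-dependent, as in [1, Section IV].

Consider an NE. By (F1), agent 3 owns no link, and agent 2 owns at most the link to agent 1.

- If agent 2 owns no link, the unique best response of agent 1 is a single link to agent 3. Agent 2 then gains $\varepsilon$ by linking to agent 1.
- If agent 2 links to agent 1, then agent 1 lacks only $A'$, and its unique best response is to own no link. Agent 2 then gains by deleting its link.

Thus there is no NE, contrary to [1, Theorem 1].

### B. Characterization of the costs that guarantee existence

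**Definition 2. Admissible costs—** A cost matrix is admissible if it is sponsor-dependent and, in case $N\ge4$, at most one agent $i$ has $a_i>\min_k a_k$. ∎

**Theorem 1** *(Existence dichotomy).* For every $N\ge2$ and every positive cost matrix, the following are equivalent.

1. The matrix is admissible.
2. For every monotone $v$, the game has a strong equilibrium.
3. For every entropic benefit, the game has an NE.
4. For every source system, the game has an NE.

When these hold, a strong equilibrium can be found with $O(N^2)$ evaluations of $v$.

**Proof.** The implications (2)⇒(3)⇒(4) are immediate. Proposition 1 below gives (1)⇒(2) and the bound on evaluations. Propositions 2 and 3 give (4)⇒(1). ∎

The equilibrium is built by ordering the agents according to the least value for which they would pay for a link.

**Definition 3. Threshold star—** For sponsor-dependent costs, let $t_j=v_j+a_j$, and label the agents so that $t_1\le\dots\le t_N$. With $[m]=\{1,\dots,m\}$, put
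$$W_m=\max_{z>m}v([m]+z),\qquad 0\le m\le N-1.$$
Let $m^*$ be the largest $m\ge1$ with $t_m\le W_m$, or $0$ if there is none. Let $W=W_{m^*}$, and let $z^*$ attain this maximum. In the threshold star, each agent of $[m^*]$ links to $z^*$, and there are no other links. ∎

**Lemma 1.** For sponsor-dependent costs and monotone $v$, the following hold.

1. In the threshold star, $u_j\ge\max\{v_j,\,W-a_j\}$ for every $j$.
2. If at most one member $j$ of a nonempty set $T$ has $t_j>v(T)$, then $v(T)\le W$. If in addition $|T|\ge2$, then $m^*\ge1$.
3. If $W<V$, then $t_{N-1}>V$.

**Proof.** Given in Appendix A. ∎

**Proposition 1.** For admissible costs and monotone $v$, a strong equilibrium exists and can be found with $O(N^2)$ evaluations of $v$. If at most one $a_i$ exceeds the minimum, the threshold star is such an equilibrium.

**Proof.** Given in Appendix B. ∎

The idea is that if the star misses some information, then some single agent is within one link cost of the full value $V$. Buying two links is then pointless. Any group formed by voluntary single links is worth at most $W$, by Lemma 1.

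The next two propositions show that neither requirement of admissibility can be relaxed.

**Proposition 2.** If the costs are not sponsor-dependent, some source system has no NE.

**Proof.** Given in Appendix C. ∎

**Proposition 3.** If $N\ge4$, the costs are sponsor-dependent, and at least two agents pay more than the minimum, then some source system has no NE.

**Proof.** Given in Appendix D. ∎

These failures are not peculiar to a linear $f$.

**Corollary 1.** Fix any $f$ as in Definition 1 and any inadmissible matrix $(c_{ij})$. For all sufficiently small $\lambda>0$, there are random variables for which the game with benefit $f(H(X_S))$ and costs $\lambda c_{ij}$ has no NE.

**Proof.** Given in Appendix E. ∎

## IV. Nash Equilibrium Analysis for Homogeneous Link Costs

In this section, every link costs $c$, and $v$ is monotone and submodular. An NE exists by Theorem 1. We now ask which groups form at equilibrium, and whether the agents can reach an equilibrium by themselves.

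### A. Characterization of the equilibrium components

**Illustrative example 1.** According to [1, Theorem 2], a partition is supported by an NE exactly when
$$v(C)-\min\{v(C\setminus\{j\}),v_j\}\ge c\quad\text{and}\quad v(C\cup D)-v(C)\le c$$
for all blocks $C$, all $j\in C$ and all other blocks $D$. Take the information of Section III-A with $c=2$. The partition $\{1,2\},\{3\}$ meets both conditions. Yet an owner of a link between agents 1 and 2 gains by redirecting it to agent 3. ∎

A correct criterion must account for redirected links. Deviations with several links are handled by the following lemma.

**Lemma 2.** Suppose that each agent owns at most one link, and that $v(C\cup D)-v(C)\le c$ for all distinct components $C,D$. Then every agent has a best response with at most one link.

**Proof.** Given in Appendix F. ∎

**Theorem 2.** Let costs be homogeneous and $v$ monotone and submodular. A partition of $\mathcal N$ is the set of components of some NE if and only if both of the following hold.

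1. $v(C\cup D)-v(C)\le c$ for all distinct blocks $C,D$.
2. In each block $C$, all members $j$ but at most one satisfy
$$v_j+c\le v(C)\qquad\text{and}\qquad v(D+j)\le v(C)\ \text{ for every block }D\ne C.\tag{1}$$

Every such partition is supported by an NE whose components are periphery-sponsored stars.

**Proof.** Given in Appendix G. ∎

The criterion needs only $O(N^2)$ evaluations of $v$. It also gives exact cost thresholds for connectivity. Note that the labeling of Definition 3 now reads $v_1\le\dots\le v_N$.

**Corollary 2.** Under the assumptions of Theorem 2:

1. A connected NE exists if and only if $c\le V-v_{N-1}$.
2. The empty network is the only NE if and only if $c>\max_{1\le m<N}(W_m-v_m)$.
3. The largest value of a component, over all NE, is $W$.

**Proof.** Given in Appendix H. ∎

The threshold in part 2 is at most $V-v_1$, the isolation threshold of [1, Lemma 1]. Part 3 says that no component of any NE is more valuable than the threshold star.

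### B. Self-organization toward equilibrium

**Theorem 3.** Let costs be homogeneous and $v$ monotone and submodular. From every profile, some sequence of $O(N^3)$ improving moves leads to an NE.

**Proof.** Given in Appendix I. ∎

Consequently, suppose that the agents make improving moves at random, each available move having probability bounded away from zero. Then they reach an NE with probability one. The theorem bounds the length of a shortest route. It does not give a polynomial bound on the expected duration of the random process.

## V. Nash Equilibrium Analysis for Nearly Homogeneous Link Costs

An inadmissible matrix may still have an NE for a particular information structure. One might hope for an efficient test, similar to Theorem 2. Unless P = NP, there is none in general, even when the costs are almost equal.

**Theorem 4.** Fix a rational $\varepsilon\in(0,1)$. Consider source systems with three sources of rational entropy and symmetric costs $c_{ij}=c_{ji}\in\{1,1+\varepsilon\}$. Deciding whether an NE exists is NP-complete, and so is deciding whether a connected NE exists.

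**Proof.** Given in Appendix J. ∎

At $\varepsilon=0$, the answer to the first question is always yes, and the second is settled by one inequality in Corollary 2.

## VI. Future Work and Extensions

**1- Restricted information structures.** Theorem 1 asks for existence under all correlations. Narrower families, such as Markov fields, may allow more cost matrices.

**2- Speed of self-organization.** It would be useful to find a simple decentralized revision rule that reaches an NE in polynomial expected time under the assumptions of Theorem 3.

**3- Information production.** We have taken information as given. The corresponding classification for the joint production and linking game of [1] is not addressed here.

## VII. Conclusions

We determined the link costs for which the information gathering game always has a pure equilibrium. For these costs, existence extends to coalitional deviations and to every common monotone benefit function. For all other costs, some pattern of redundancy destroys every equilibrium. Under homogeneous costs and monotone submodular benefits, we also described the equilibrium components exactly and showed that an equilibrium can be reached from every network.

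## Appendix A: Proof of Lemma 1

For $m\le N-2$, each set $[m]+z$ with $z>m$ lies in some set $[m+1]+z'$ with $z'>m+1$. Hence $W_0\le\dots\le W_{N-1}=V$.

1. The center receives $W\ge v_{z^*}$. An agent $j\le m^*$ receives $W-a_j$, which is at least $v_j$ because $t_j\le W$. Any other agent $j$ is isolated and receives $v_j$. If there is such an agent, then $m^*\le N-2$ and $t_j\ge t_{m^*+1}>W_{m^*+1}\ge W$. So $v_j>W-a_j$.

2. If $|T|=1$, then $v(T)\le W_0\le W$. Otherwise, let $m<z$ be the two largest members of $T$. Since $t_m\le t_z$, the hypothesis forces $t_m\le v(T)$. Since $T\subseteq[m]+z$, we have $v(T)\le W_m$. Therefore $1\le m\le m^*$ and $v(T)\le W$.

3. If $W<V$, then $m^*\ne N-1$, so $t_{N-1}>W_{N-1}=V$. ∎

## Appendix B: Proof of Proposition 1

Let $a=\min_i a_i$, and first assume that at most one $a_i$ exceeds $a$. Let $\mathbf g$ be the threshold star, whose construction takes $O(N^2)$ evaluations. Suppose that a coalition deviates to $\mathbf g'$ and that all its members strictly gain.

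If no member owns a link in $\mathbf g'$, then links have only been deleted. The center cannot gain. Any other member $j$ is isolated and receives $v_j\le u_j(\mathbf g)$. This is a contradiction.

So some member $j$ owns a link in $\mathbf g'$. Let $T$ be its component in $\mathbf g'$. By Lemma 1(1),
$$v(T)-a_j\ \ge\ u_j(\mathbf g')\ >\ u_j(\mathbf g)\ \ge\ W-a_j.$$
Thus $V\ge v(T)>W$, and Lemma 1(3) gives $t_N\ge t_{N-1}>V$. One of the agents $N-1$ and $N$, say $r$, has $a_r=a$. Hence
$$W\ge W_0\ge v_r>V-a.$$

A member $k$ with two or more links would receive at most $V-2a_k<W-a_k\le u_k(\mathbf g)$. So every member owns at most one link in $\mathbf g'$. The same is true of nonmembers. By (F2), all agents of $T$ but at most one are owners.

Let $k\in T$ be an owner. If $k$ is a member, then $v(T)-a_k>u_k(\mathbf g)\ge v_k$. If it is not, then $k\le m^*$ and $t_k\le W<v(T)$. In both cases $t_k\le v(T)$. Lemma 1(2) now gives $v(T)\le W$, a contradiction.

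The assumption on the $a_i$ is automatic for $N=2$ and is part of admissibility for $N\ge4$. It remains to treat $N=3$ with arbitrary $a_i$.

If $t_2\le V$, then $W=V$. The argument above reaches a contradiction at $v(T)>W$, before the assumption is used.

If $t_2>V$, let agents 2 and 3 own no links, and let agent 1 play a best response. An agent $r\in\{2,3\}$ that buys a link receives at most $V-a_r<v_r$, whatever the others do. So in a profitable coalitional deviation only agent 1 could change its strategy, and it cannot gain by doing so. This profile is a strong equilibrium. ∎

## Appendix C: Proof of Proposition 2

Let $\mu_k=\min_{l\ne k}c_{kl}$, and call the ordered pair $(k,l)$ *cheap* if $c_{kl}=\mu_k$. By hypothesis, some pair is not cheap.

*A family of source systems.* Split $\mathcal N$ into a nonempty set $R$ and a set $L$ with $|L|\ge2$. Choose $e>0$ and numbers $b_k$ such that
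$$\max\{e,\mu_k\}<b_k<e+\mu_k,\qquad k\in L.\tag{C.1}$$
Take a source $Z_0$ of entropy $e$ and, for each $k\in L$, a source $Z_k$ of entropy $b_k-e$. Agents in $R$ hold all sources. Agent $k\in L$ holds all but $Z_0$ and $Z_k$. Then
$$V-v(S)=\begin{cases}0,&S\cap R\ne\emptyset,\\ b_k,&S=\{k\},\ k\in L,\\ e,&S\subseteq L,\ |S|\ge2.\end{cases}$$

Every NE of this system has three properties.

- **(a)** Each component with more than one agent is a tree directed toward a root in $R$. Its other members lie in $L$ and own one link each.
- **(b)** A link owned by $k\in L$ costs at most $b_k$. If $k$ also receives a link, it costs at most $e$.
- **(c)** No isolated $k\in L$ can reach a component that meets $R$ by a link costing less than $b_k$.

To prove (a), note that agents in $R$ own no links, by (F1). An owner $k\in L$ whose component misses $R$ would have loss at least $e+\mu_k>b_k$, contrary to (F1). So $k$ has a path to $R$. This path uses at most one of its links, and any other link could be profitably deleted. Now (F2) gives (a).

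For (b), the loss of $k$ equals the cost of its link. Deleting the link leaves a loss of at most $b_k$, and of at most $e$ if $k$ receives a link. For (c), such a link would be an improving move.

We now choose the parameters, in two cases.

*Case 1: there are distinct $j,k,r$ such that $(j,k)$ and $(k,r)$ are cheap but $(j,r)$ is not.*

Let $R=\{r\}$. Choose $e>0$ smaller than every $\mu_l$ and every positive difference $c_{lp}-\mu_l$. Put $b_l=\mu_l+e/2$, so that (C.1) holds.

At an NE, (b) shows that all links are cheap and that no owner receives a link. By (a), all links end at $r$. Hence $j$ is isolated. By (a) and (c), agent $k$ lies in the component of $r$. Since $c_{jk}=\mu_j<b_j$, agent $j$ violates (c).

*Case 2: there is no such triple.*

Let $Q_i$ consist of $i$ and all $k$ for which $(i,k)$ is cheap. In this case, $k\in Q_i$ implies $Q_k\subseteq Q_i$. Let $L$ be a set $Q_i$ of minimum size. Then $Q_k=L$ for every $k\in L$, and $|L|\ge2$. Also $L\ne\mathcal N$, because some pair is not cheap. Put $R=\mathcal N\setminus L$.

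For $k\in L$, every link from $k$ within $L$ costs $\mu_k$, while
$$\nu_k:=\min_{r\in R}c_{kr}>\mu_k.$$
Let $p\in L$ minimize $\nu_k-\mu_k$. Since $\nu_p-\mu_p\le\nu_k-\mu_k<\nu_k$ for all $k\in L$, we can choose $e$ with
$$\nu_p-\mu_p<e<\min_{k\in L}\nu_k.$$
Then choose
$$\nu_p<b_p<e+\mu_p,\qquad \max\{e,\mu_k\}<b_k<\min\{\nu_k,\,e+\mu_k\}\quad(k\ne p).$$
These intervals are nonempty, and (C.1) holds.

At an NE, (b) shows that only $p$ can own a link into $R$. If it does, then it receives no link, since $\nu_p>e$. By (a), the network is either empty or consists of one link from $p$ into $R$. In the first case $p$ violates (c), since $\nu_p<b_p$. In the second case any $k\in L\setminus\{p\}$ violates (c), since $c_{kp}=\mu_k<b_k$. ∎

## Appendix D: Proof of Proposition 3

Let agent $i$ have the minimum cost $a$, and let $r\ne s$ satisfy $a_r,a_s>a$. The set $J=\mathcal N\setminus\{i,r,s\}$ is nonempty. Put $\alpha=2a/3$, and choose $\beta$ with
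$$a<\alpha+\beta<\min\{a_r,a_s\}.$$
Take sources $Y_r,Y_s$ of entropy $\alpha$, sources $Y'_r,Y'_s$ of entropy $\beta$, and a source $Z_j$ of entropy $a_j-a$ for each $j\in J$. Let $X_i$ be constant, and let
$$X_r=(Y_r,Y'_r,Z_J),\qquad X_s=(Y_s,Y'_s,Z_J),\qquad X_j=(Y'_r,Y'_s,Z_{J\setminus\{j\}}).$$

Suppose that an NE exists. We make three observations about it.

- Agents $r$ and $s$ have stand-alone loss $\alpha+\beta$, so they own no links.
- An agent $j\in J$ has stand-alone loss $2\alpha+a_j-a=a_j+a/3$, so it owns at most one link. It owns one only if its component contains both $r$ and $s$, since otherwise its loss would be at least $a_j+\alpha$.
- Agent $i$ has loss at most $2a$, since it may link to $r$ and $s$.

Suppose first that $r$ and $s$ lie in different components. Then only $i$ can own links. With no link, its loss is $V\ge2(\alpha+\beta)>2a$. With one link, its loss is $a$ plus the recipient's stand-alone loss, and this sum exceeds $2a$. With two or more links, its loss is at least $2a+\alpha$. Each possibility contradicts the third observation.

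Suppose next that $r$ and $s$ lie in one component $T$. By (F2), some member of $T$ owns at least two links, and this member must be $i$. So $i$ owns exactly two links and has loss $2a$.

Fix $j\in J$. No agent outside $T$ owns a link. If $j$ were outside $T$, it would therefore be isolated, and it would gain $a/3$ by linking to $T$. Thus $j\in T$.

Removing the two links of $i$ splits $T$ into at most three parts. By (F2), the agents $i,r,s$ lie in different parts, so $j$ shares a part with one of them. Let $i$ replace its links by a single link, to $s$ if $j$ is in the part of $s$, and to $r$ otherwise. Then $i$ reaches $j$ and one of $r,s$. Its loss is at most $a+\alpha<2a$, a contradiction. ∎

## Appendix E: Proof of Corollary 1

Since $f$ is increasing and concave, $f'(0)>0$. Take a source system with no NE for the costs $c_{ij}$, and multiply all source entropies by $\lambda/f'(0)$. As $\lambda\to0$, we have $f(\lambda x/f'(0))/\lambda\to x$. So the utilities of the new game, divided by $\lambda$, converge to those of the source system. Each of the finitely many profiles has a strictly improving move in the limit. The same move is improving for all small $\lambda$. ∎

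## Appendix F: Proof of Lemma 2

Let $j$ lie in the component $C$. After its link, if any, is removed, the components are $B_j$, possibly $C\setminus B_j$, and the other original components. A best response has no link into $B_j$ and at most one link into each of the others.

Suppose that a best response has at least two links. Keep its link into $C\setminus B_j$ if there is one, and otherwise keep any one link. The set reached with the kept link contains a whole original component $C'$. Each discarded link leads to an original component $D\ne C'$. By submodularity, adding $D$ to a superset of $C'$ raises the value by at most $v(C'\cup D)-v(C')\le c$. Hence the kept link alone is also a best response. ∎

## Appendix G: Proof of Theorem 2

*Necessity.* Condition 1 holds because a member of $C$ may add a link to $D$.

An owner $j\in C$ has $u_j\le v(C)-c$. It can obtain at least $v_j$ by deleting its links, and at least $v(D+j)-c$ by replacing them with one link to $D$. So every owner satisfies (1). If $C$ has at most one non-owner, condition 2 follows.

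Otherwise, by (F2), some $i\in C$ owns at least two links, and $u_i\le v(C)-2c$. Let $j\in C$ be a non-owner. Agent $i$ may replace its links with one link to $j$, so $v_j-c\le v(C)-2c$. This is the first inequality in (1). Agent $i$ may instead use one link to another component $D$, so $v(D)+c\le v(C)$. With condition 1, this gives
$$v(D+j)\le v(D\cup C)\le v(D)+c\le v(C).$$
Thus every member of $C$ satisfies (1).

*Sufficiency.* In each block, choose a center such that all other members satisfy (1), and let each of them link to the center. By Lemma 2, it suffices to examine deviations with at most one link.

A center cannot gain from a link, by condition 1. Any other member $j$ of a block $C$ receives $v(C)-c$. Its alternatives yield $v_j$, $v(C)-c$, or $v(D+j)-c$ for a block $D\ne C$. By (1), none of these is better. ∎

## Appendix H: Proof of Corollary 2

Part 1 is Theorem 2 for the partition with one block.

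By Theorem 2, every component of every NE satisfies the hypothesis of Lemma 1(2). So its value is at most $W$. The threshold star is an NE that attains $W$, which proves part 3.

The inequality in part 2 says that $m^*=0$. If it holds, Lemma 1(2) shows that every NE is empty, and an NE exists. If it fails, the threshold star is a nonempty NE. ∎

## Appendix I: Proof of Theorem 3

First let owners delete links that lie on cycles, one at a time. This takes at most $N^2$ improving moves. All later moves keep the network a forest.

*Step 1: eliminating multiple links.* Let $n_j$ be the number of links owned by $j$, and let
$$E=\sum_j\max\{n_j-1,0\}<N.$$
Suppose that $E>0$. We describe a *stage* of $O(N)$ moves that never increases $E$. The stage ends as soon as $E$ decreases or an NE is reached.

Fix an agent $i$ with $n_i\ge2$, and let $C$ always denote its current component. At each move, use the first applicable rule.

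- **Rule 1.** If another component $D$ has $v(D)>v(C)-c$, then $i$ replaces its links with one link to $D$. This is improving, since $v(D)-c>v(C)-2c$, and it decreases $E$.
- **Rule 2.** If some $j\notin C$ gains by changing its strategy to a single link to $i$, it does so.
- **Rule 3.** Some agent $k$ with an improving move plays a best response. This creates no cycle, since a cycle would contain a superfluous link of $k$.

Consider a moment at which Rule 3 is used, and let $j\notin C$. Since Rule 1 does not apply, $u_j\le v(C)-c-cn_j$. Since Rule 2 does not apply, $u_j\ge v(C+j)-c$. Therefore
$$n_j=0,\qquad v(C+j)=v(C),\qquad u_j=v(C)-c.$$
This holds for every $j\notin C$, so submodularity gives $v(C)=V$. It follows that no agent outside $C$ can improve. So $k\in C$, and its move reduces its number of links.

If $k$ had at least two links, then $E$ decreases. Otherwise $k$ deletes its only link, and its new component has value greater than $V-c$. If that component does not contain $i$, Rule 1 ends the stage at the next move. If it contains $i$, then the deleted link did not point to $i$, because the network is a forest. This link was then present at the start of the stage, since all links created so far in the stage point to $i$. So this last case occurs fewer than $N$ times.

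An agent that uses Rule 2 keeps its link to $i$, except possibly in the last two moves of the stage. So each agent uses Rule 2 at most once, and the stage has $O(N)$ moves. After $O(N^2)$ moves in all, we have reached an NE or a forest with $E=0$.

*Step 2: establishing an invariant.* Each component now has a root. While some owner gains by deleting its link, let it do so. This takes fewer than $N$ moves. Let $w$ denote the current largest value of a component, and call components of value $w$ *top*. We then have
$$v(B_j)\le w-c\qquad\text{for every owner }j.\tag{I.1}$$

We claim that a forest with $E=0$ satisfying (I.1) is an NE, unless some agent gains by moving to a strategy with exactly one link. Suppose that no agent has such a move. Then every owner lies in a top component, since otherwise it would gain by redirecting its link to one. By (I.1), no owner gains by deleting its link. No root gains by adding a link, so the hypothesis of Lemma 2 holds. That lemma proves the claim.

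*Step 3: reaching an equilibrium.* While the profile is not an NE, take an agent $j$ with an improving one-link strategy, and let it play its best one-link strategy. The link goes to another component, and we let it end at the root of that component. The resulting component has value at least $w$. If $j$ was in a top component, the value is strictly greater than $w$. In particular, $w$ does not decrease.

The invariant (I.1) is preserved. The new link ends at a root, so no set $B_l$ of an existing owner grows. If $j$ was a root, it satisfies (I.1) because its move was improving.

If the move leaves $w$ unchanged, then $j$ was not in a top component, and the number of agents in top components increases. There are at most $N$ such moves in a row.

If the move increases $w$, the new component is the only top component. Let $\rho$ be its root. While some owner lies outside this component, let that owner redirect its link to $\rho$. These moves are improving, they preserve (I.1), and there are fewer than $N$ of them. Afterwards $w=v(O+\rho)$, where $O$ is the set of all owners.

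The set $O$ never shrinks in Step 3, so at most $N^2$ pairs $(O,\rho)$ can occur. Successive rounds of redirection end with strictly increasing values of $w$, and hence with distinct pairs. Step 3 therefore terminates, at an NE, after $O(N^3)$ moves. ∎

## Appendix J: Proof of Theorem 4

*Membership in NP.* An agent needs at most one of its own links for each source it obtains. So a best response has at most three links, and a proposed NE can be verified in polynomial time.

*The reduction.* We use Monotone SAT, which is NP-complete [10]. This is the satisfiability problem for formulas in conjunctive normal form in which each clause is nonempty and has only positive or only negative literals.

Create agents $r,T,F$, one agent for each variable, and one agent for each clause. The following pairs have cost 1 in both directions:

- $r$ with each of $T$ and $F$;
- each variable with each of $T$ and $F$;
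- each clause with each of its variables.

These pairs form a connected graph $G$. All other links cost $1+\varepsilon$.

Let $\delta=\varepsilon/4$. Take sources $Z_0,Z_+,Z_-$ with entropies $1-\delta$, $2\delta$, $2\delta$. Agent $r$ holds all three. Agent $T$ and the positive clauses hold $Z_+$. Agent $F$ and the negative clauses hold $Z_-$. The variables hold nothing. Thus $V=1+3\delta<1+\varepsilon<2$.

*The equilibria.* Consider an NE. By (F1), agent $r$ owns no link, and every other agent owns at most one, which must be an edge of $G$. An owner outside the component of $r$ would have loss at least $2-\delta>V$. So every agent outside that component is isolated and has loss at least $1+\delta$. If there were such agents, one of them would be adjacent in $G$ to the component of $r$, and could reduce its loss to 1. By (F2), every NE is therefore a spanning tree of $G$ directed toward $r$. In particular, every NE is connected.

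In any such tree, each agent $j\ne r$ has loss 1, which no strategy containing a link can improve. Deleting its link gives loss $1-\delta$ if $B_j$ holds both $Z_+$ and $Z_-$, and at least $1+\delta$ otherwise. Hence the tree is an NE if and only if no branch at $r$ holds both $Z_+$ and $Z_-$.

*Correctness.* Suppose that an NE exists. Then $T$ and $F$ lie in different branches. They are the only neighbors of $r$ in $G$, so there are exactly two branches. The positive clauses lie in the branch of $T$, and the negative clauses lie in the branch of $F$. Declare a variable true exactly when it lies in the branch of $T$. Each clause links to one of its variables in its own branch, so every clause is satisfied.

Conversely, take a satisfying assignment. Let $T$ and $F$ link to $r$. Let true variables link to $T$, and false variables to $F$. Let each clause link to a variable that satisfies it. No branch holds both $Z_+$ and $Z_-$, so this network is a connected NE. ∎
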